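# Delay Bounds Proportional to Packet Length: The Cost of Limited Pre-emption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Without pre-emption, the usual delay bounds charge a flow for the longest packet at every hop. We ask up to what utilization every store-and-forward network can instead charge the longest packet once per path, and each hop only for the flow's own packet length, both within a factor $s$. Assume equal line rates, and let the maximum packet lengths of the flows differ by a factor of at most $\lambda$. Without pre-emption and for $s\ge C\log\lambda$, the answer is $\Theta(\min\{1,\log(s/\log\lambda)/\log\lambda\})$. The proof also closes the gap left by Feige and Scheideler for non-pre-emptive acyclic job shops with integer processing times: the worst-case makespan is $\Theta(lb\log lb)$, where $lb$ is the trivial lower bound. We then allow $k$ partly transmitted packets per link. For $s\ge(C\log\lambda)^4$ and $\nu=\log\lambda/\log s\ge4$, the utilization is of order $1/\nu$ if $k=1$. For every fixed $k\ge2$, its order lies between $\log\nu/(\nu\log\log\nu)$ and $\log\nu/\nu$. Our schedules are centrally computed timetables, and the impossibility results hold for all schedules.

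## I. Introduction

Time-sensitive networks carry short control packets and long data packets on the same links. Mohammadpour, Stai and Le Boudec [1] studied a FIFO element that offers a rate-latency service curve $(R,T)$ and transmits at line rate $c$ without pre-emption. They showed that the network calculus delay bound of a packet of length $l$ can be reduced by $l(1/R-1/c)$; see [2] for extensions. A packet therefore pays for its own length only at line rate.

The absence of pre-emption also makes it pay for the lengths of other packets, through $T$. With fair queuing [3], a flow with reserved rate $R$ and maximum packet length $L$ has, over $h$ links, a latency of order $h(L/R+L_{\max}/c)$. Coordination between links can improve on this. For equal packet lengths, equal line rates and utilization bounded away from 1, Andrews et al. [4] obtain the order $L/R+hL/c$, building on Leighton, Maggs and Rao [5]. For unequal lengths, the natural target is the latency

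$$\frac{2L}{R}+s\Big(\frac{L_{\max}}{c}+h\frac Lc\Big)\tag{1}$$

with a small *stretch* $s$. Here the longest packet is paid only once.

The static form of this problem is the acyclic job shop. Let $lb$ be the larger of the maximum machine load and the maximum job length. Feige and Scheideler [6] proved that, without pre-emption, the worst-case makespan is $O(lb\log lb\log\log lb)$ and $\Omega(lb\log lb/\log\log lb)$. Mastrolilli and Svensson [7] extended the lower bound to flow shops, whose approximability is studied further in [8]. With unrestricted pre-emption, the logarithmic factor drops to a doubly logarithmic one [6].

Real switches lie between these extremes. Ethernet frame pre-emption [9] can suspend one frame, so at most two frames are in progress on a link. We call this number the *depth*. The related resource of virtual channels was analyzed in [10] for wormhole routing. We know of no result on what bounded depth can achieve for (1).

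In this paper, we bound the largest utilization $U_k(\lambda,s)$ at which depth $k$ suffices for (1) in every network with equal line rates whose maximum packet lengths differ by a factor of at most $\lambda$. Logarithms are to base 2, and $C$ is a sufficiently large absolute constant.

- **No pre-emption** (Theorems 1 and 3). For $\lambda\ge2$ and $s\ge C\log\lambda$,
$$U_1(\lambda,s)=\Theta\Big(\min\Big\{1,\frac{\log(s/\log\lambda)}{\log\lambda}\Big\}\Big).\tag{2}$$
The same proofs replace both non-pre-emptive bounds of [6] by $\Theta(lb\log lb)$.

- **Depth $k\ge2$** (Theorems 2 and 4). For $s\ge(C\log\lambda)^4$ and $\nu=\log\lambda/\log s\ge4$,
$$\frac1C\min\Big\{1,\ \frac{k^2}{\nu}+\frac{\log\nu}{\nu\log\log\nu}\Big\}\le U_k(\lambda,s)\le \frac{Ck^3\log\nu}{\nu}.\tag{3}$$
If also $s\ge(\log\lambda)^k$, then $k^3$ can be replaced by $k^2$.

In the range of (3), equation (2) gives $U_1=\Theta(1/\nu)$. Thus the first level of pre-emption gains an unbounded factor, close to $\log\nu$, and no fixed number of levels gains much more. The constants are large, so these are statements about orders of growth.

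Several ingredients come from earlier work. Grouping operations by length goes back to Shmoys, Stein and Wein [11]. Fixing waiting times scale by scale is the method of [5], [12], in which we replace the local lemma by the recent solution of the Komlós problem [13], [14]. Jobs of geometrically separated lengths that block each other appear in [6], [7]. A union bound over timings against random paths appears in [12].

## II. System Model

A network has finitely many links $e$, with line rates $c_e$, and finitely many flows $f$. Flow $f$ has a reserved rate $R_f$, a maximum packet length $L_f$, and a path $\pi_f$ consisting of $h_f$ distinct links. The *utilization* is $\max_e\sum_{f:e\in\pi_f}R_f/c_e$. For $e\in\pi_f$, let $\tau_{f,e}=L_f/c_e$. The largest of these times is $\tau_{\max}$, and the *spread* is the ratio of the largest to the smallest.

Any sequence of distinct links may be a path. To obtain a directed graph, join consecutive links by private ones; this changes only constants. Buffers are unlimited and propagation delays are zero. A packet can start on a link only after it has finished on the previous one.

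A packet is *open* on a link from the start of its transmission (included) to the end (excluded). A schedule has *depth* $k$ if no link ever has more than $k$ open packets. A link may divide its rate freely among its open packets. Depth 1 means no pre-emption.

Packet $n$ of flow $f$ has length $l_n\le L_f$, arrives at time $A_n\ge0$, and is delivered at time $D_n$. Put $E_1=A_1$ and $E_n=\max\{A_n,\,E_{n-1}+l_{n-1}/R_f\}$. A schedule has *stretch* $s$ if, for all flows and packets,

$$D_n\le E_n+T_f,\qquad T_f=\frac{2L_f}{R_f}+s\Big(\tau_{\max}+\sum_{e\in\pi_f}\tau_{f,e}\Big).\tag{4}$$

This is the max-plus form of a rate-latency guarantee. If the flow has arrival curve $\alpha$, the argument of [1, Theorem 1] turns (4) into the per-packet delay bound $T_f+\sup_{t\ge0}\{\alpha(t)/R_f-t\}-l_n/R_f$.

We define $U_k(\lambda,s)$ as the supremum of the $u\le1$ with the following property: in every network with equal line rates, spread at most $\lambda$ and utilization at most $u$, every arrival sequence has a schedule of depth $k$ and stretch $s$.

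Our schedules are *timetables*. They are periodic, are computed from the flow parameters alone, and need synchronized clocks. They use *containers*, as follows. Fix a period $P_f\in(L_f/(2R_f),L_f/R_f]$. Container $m\ge1$ of flow $f$ holds the packets with $E_n\in[(m-1)P_f,mP_f)$. These packets have all arrived by time $mP_f$. Their total length is at most $R_fP_f+L_f\le2L_f$, and each of them satisfies

$$(m+1)P_f\le E_n+2L_f/R_f.\tag{5}$$

We treat every container as having length $2L_f$, and send its packets one after another.

## III. Achievable Delay Bounds

Below, $C_0\ge1$ is the absolute constant of Lemma 1. Both lemmas are proved at the end of the section.

**Theorem 1** (No pre-emption). *Consider a network with arbitrary line rates and spread at most $\lambda$. Let $b\ge2$ be a power of two and let $K=1+\lceil\log_b\lambda\rceil$. If the utilization is at most $1/(4C_0K)$, there is a timetable of depth 1 and stretch $12C_0Kb$.*

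*Proof.* Take the smallest $\tau_{f,e}$ as the time unit. Round each $\tau_{f,e}$ up to $\theta_{f,e}\in\{1,b,\dots,b^{K-1}\}$. Replace each link by $K$ virtual links, one for each of these slot lengths. Flow $f$ uses the copy of $e$ with slot length $\theta_{f,e}$, with weight $\tau_{f,e}$.

Put $M=2C_0K$, and choose the container periods as $P_f=Mp_f$ with $p_f$ a power of two. On each link,

$$\sum_f\tau_{f,e}/p_f\le2M\sum_fR_f/c_e\le1.$$

Lemma 1 therefore assigns the containers to virtual slots. Those in a slot of length $\theta$ need at most $2C_0\theta$ of transmission time.

List all virtual slots $[z,z+\theta)$ with $z\ge0$, of all $K$ lengths, by increasing $z$, breaking ties by length. Give each the real duration $2C_0\theta$ and lay them end to end. All links use this same timeline. A slot with virtual start $z$ begins no earlier than $\sum_\theta2C_0\theta\lceil z/\theta\rceil\ge Mz$. It ends no later than

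$$\sum_\theta2C_0\theta(\lfloor z/\theta\rfloor+1)\le Mz+4C_0b\,\tau_{\max}.$$

Real slots are disjoint, so no pre-emption is needed. The successive slots of a container have increasing virtual starts, so they occur in the right order. Container $m$ starts no earlier than $mP_f$ and is delivered by

$$(m+1)P_f+6Mb\sum_{e\in\pi_f}\tau_{f,e}+4C_0b\,\tau_{\max}.$$

Together with (5), this gives (4). ∎

For the lower bound in (2), let $b$ be the largest power of two not exceeding $s/(36C_0\log\lambda)$. Since $K\le3\log\lambda$, the stretch is at most $s$. The utilization is at least $1/(4C_0(2+\log\lambda/\log b))$, as required.

**Theorem 2** (Bounded depth). *Let $k\ge2$, $s\ge(C\log\lambda)^4$ and $\nu=\log\lambda/\log s\ge4$. Every network with equal line rates, spread at most $\lambda$ and utilization at most the left-hand side of (3) has a timetable of depth $k$ and stretch $s$.*

*Proof.* Let the line rate be 1, and let $L_{\max}=\max_fL_f$. Put $K=\lceil4\nu\rceil+1\le5\nu\le5\log\lambda$. We use an integer $B\in[s^{1/4},s^{1/2}]$ that is a multiple of a prescribed integer not exceeding $4K^2$. It exists when $C$ is large.

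Put $\ell_i=L_{\max}B^{-i}$. A flow belongs to *class* $i$ if $\ell_{i+1}<L_f\le\ell_i$. Classes $0,\dots,K-1$ contain all flows. Let $u_{e,i}$ be the total reserved rate of class $i$ on link $e$.

We give two constructions, each an application of Lemma 2. Each has stretch at most $768C_0BK^2\le s$. Taking the better one proves the theorem.

**(a) Utilization of order $\min\{1,k^2/\nu\}$.** Put

$$g=\min\{\lfloor k/2\rfloor,K\},\qquad G=\lceil K/g\rceil,\qquad u=\frac{\min\{1,g/G\}}{64C_0}.$$

Since $G\le2K/g$, this $u$ has the stated order. Split the classes into $g$ groups of at most $G$ consecutive classes. Call class $i$ *heavy* on $e$ if $u_{e,i}>u/g$, and *light* otherwise. A link has fewer than $g$ heavy classes.

Let $2G$ divide $B$. Put $\Theta_i=(K/u)\ell_i$ and $\Pi=\Theta_0$. For each class $i$, cut time into consecutive intervals of length $\Theta_i$, and call the first fraction $1/(2G)$ of each interval its *head*. An interval is a *frame* of class $i$ if it meets no head of a longer class in the same group. By divisibility, an interval that meets such a head lies inside it. Hence the frames of class $i$ cover at least half of each period.

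For each of its frames, class $i$ requests from link $e$ the amount of service

$$W_{e,i}=8C_0\Theta_i\max\{u_{e,i},u/K\}.$$

A heavy class may be served anywhere in the frame. A light class must be served in the head, and then $W_{e,i}\le\Theta_i/(8G)$.

Pre-emptive requests on one link can all be met if, for every interval $J$, those whose allowed intervals lie in $J$ total at most $|J|$ [15]. At most $|J|/\Theta_i$ frames of class $i$ lie in $J$. At most $|J|/\Theta_i+1$ of its heads do, and none if $\Theta_i>2G|J|$. The total is therefore at most

$$|J|\sum_i\frac{W_{e,i}}{\Theta_i}+\sum_{i:\,\Theta_i\le2G|J|}\frac{\Theta_i}{8G}\le16C_0u|J|+\frac{|J|}2\le|J|.$$

Each request sends its packets one at a time. At any instant, the open packets belong to heavy classes or to at most one light class per group. The depth is thus at most $2g\le k$. The conditions of Lemma 2 hold and give stretch $12BK/u\le768C_0BK^2$.

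**(b) Depth 2 and utilization of order $\log\nu/(\nu\log\log\nu)$.** Now let $g$ be the largest integer with $g(2g)^g\le K$, so that $g=\Theta(\log\nu/\log\log\nu)$. Put

$$Y=\Big\lceil\frac{K}{g(2g)^g}\Big\rceil,\qquad G=(2g)^gY\le\frac{2K}g,\qquad u=\frac1{128C_0G}.$$

Add empty classes at the short end to form $g$ groups of exactly $G$ consecutive classes, numbered from longest to shortest. Within each group, label the classes by the pairs $(x,y)\in\{1,\dots,2g\}^g\times\{1,\dots,Y\}$. Define heavy and light as in (a), with the present $u$ and $g$.

Let $4g^2$ divide $B$. Put $\Theta_i=32C_0g\ell_i$ and $\Pi=G\Theta_0$. Cut the period into $G$ equal intervals, one per label, and in each of them *run* group 1 with that label. Running group $\gamma$ with label $(x,y)$ on an interval means the following.

1. Cut the interval into frames of length $\Theta_i$, where $i$ is the class of group $\gamma$ with label $(x,y)$.
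2. Cut each frame into a head, of length $\Theta_i/(2g)$, and $2g$ equal *parts*.
3. If $\gamma<g$, run group $\gamma+1$ on part $a$, with the label obtained by replacing $x_\gamma$ by $a$. Nothing is run on the head.

The divisibility of $B$ makes all cuts exact. By induction on $\gamma$, the frames of each class of group $\gamma$ cover the fraction $(1-1/(2g))^{\gamma-1}/G\ge1/(2G)$ of the period.

Divide each link into two channels of rate $1/2$. A class that is light on $e$ uses the first channel during its heads. No two heads overlap, and each offers $W_{e,i}=\Theta_i/(4g)$.

A class of group $\gamma$ that is heavy on $e$ uses the second channel. It does so in the parts $a$ such that no class heavy on $e$ has $x_\gamma=a$ in its label. There are at least $g$ such parts. During such a part, every running class of a later group has $x_\gamma=a$, so it is not heavy on $e$. Hence two heavy classes never use the channel together.

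A part carries at least $\Theta_i/(8g)$ bits, and a container has length at most $\Theta_i/(16g)$. Filling the parts greedily with whole containers therefore offers $W_{e,i}=\Theta_i/16$.

Each channel has at most one open packet. The conditions of Lemma 2 hold for both kinds of class, and give stretch $384C_0gGB\le768C_0BK$. ∎

The first lemma uses the following theorem of Guo, Fang and Lu [13, Theorem 1.1]: *any finitely many real vectors of Euclidean norm at most 1 can be given signs so that every coordinate of their sum has absolute value less than $3\sqrt{2\pi}<8$.* The elementary proof in [14], with constant 36, would serve equally well.

**Lemma 1.** *Give each link a slot length $\theta_e$ and each flow a period $p_f$, all powers of two. The slots of $e$ are the intervals $[z\theta_e,(z+1)\theta_e)$, $z\in\mathbb Z$. Let the weights satisfy $0\le w_{f,e}\le\theta_e$ and $\sum_fw_{f,e}/p_f\le1$. Then each item $m\in\mathbb Z$ of each flow $f$ can be assigned one slot on every link of $\pi_f$, periodically and preserving the order of the items, so that:*

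1. *its slots are disjoint, follow the order of the path, and lie in $[mp_f,\ (m+1)p_f+6\sum_{e\in\pi_f}\theta_e]$;*
2. *each slot of $e$ receives total weight at most $C_0\theta_e$.*

*Proof.* Let $\Pi$ be the largest of all $p_f$ and $\theta_e$. The *levels* are the powers of two $r$ from $\Pi$ down to $\min_e\theta_e$.

Consider a path $e_1,\dots,e_h$, and write $\theta_i$ for $\theta_{e_i}$. Put $\mu_i(r)=(\theta_i/r)^{3/2}$ if $r>\theta_i$, and $\mu_i(r)=0$ otherwise. At level $r$, divide the path into the *segments* on which $\lfloor\mu_1(r)+\dots+\mu_i(r)\rfloor$ is constant. The $\mu_i(r)$ sum to less than 2 on a segment, and there are at most $\sum_i\mu_i(r)$ boundaries between segments.

Let $d_i$ be the sum of $r/2$ over the levels that have a boundary between $e_i$ and $e_{i+1}$. Then

$$\sum_id_i\le\sum_i\frac{\theta_i}{2}\sum_{j\ge1}2^{-j/2}\le2\sum_i\theta_i.$$

Define offsets $o_1=2\theta_1$ and $o_{i+1}=o_i+2\theta_i+d_i+2\theta_{i+1}$.

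For each item $m$, each level $r\le p_f$ and each segment of that level, we will choose a binary digit. Items $m$ and $m+\Pi/p_f$ get the same digits. Let $y_i$ be $mp_f$ plus the sum of $r/2$ over the levels at which the segment containing $e_i$ has digit 1. Then $y_i\in[mp_f,(m+1)p_f)$ and $|y_{i+1}-y_i|\le d_i$.

The *window* of the item on $e_i$ is initially $[mp_f,(m+1)p_f)+o_i$. At each level with $\theta_i<r\le p_f$, from the top down, it is replaced by its left half for digit 0 and by its right half for digit 1. The final window has length at most $\theta_i$ and contains $y_i+o_i$. Assign the item to the slot that contains the midpoint of this window. That slot lies within $2\theta_i$ of $y_i+o_i$, which proves claim 1. The windows of successive items are in order, hence so are their slots.

It remains to choose the digits. Spread the weight of every item uniformly over its current window, and let $\rho_e$ be the resulting density on $e$. Initially $\rho_e\le1$. We work modulo $\Pi$.

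Fix a level $r$ and a link with $r=2^j\theta_e$, $j\ge1$. Halving a window changes $\rho_e$ by $\pm(w_{f,e}/r)\chi$, where $\chi$ is $1$ on the left half, $-1$ on the right half and $0$ elsewhere. The *coefficients* of a function are:

- its means over the dyadic intervals of length $r$;
- for each dyadic interval of length between $2\theta_e$ and $r$, half the difference of its means over the two halves.

The mean over a slot is a signed sum of $j+1$ coefficients. Since $\chi$ has at most three jumps, it has at most $2+3j\le5j$ nonzero coefficients, each of absolute value at most 1.

For each item and segment, form a vector as follows. For every link $e$ of the segment with $\theta_e<r$, it lists the coefficients of $\chi$, multiplied by $(w_{f,e}/\theta_e)\sqrt{2^{-3j/2}/(10j)}$. Different links use different coordinates. The squared norm is at most half the sum of the $\mu_i(r)$ on the segment, hence at most 1.

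Choose the digits of level $r$ according to the signs given by [13]. The mean of $\rho_e$ over any slot then changes by at most

$$2^{-j}(j+1)\cdot8\sqrt{10j}\,2^{3j/4}=8\sqrt{10j}\,(j+1)2^{-j/4}.$$

These bounds have a finite sum over $j$. The final mean of $\rho_e$ over each slot is thus at most an absolute constant, which we call $C_0/2$. At least half of each final window lies in its assigned slot. Claim 2 follows. ∎

**Lemma 2.** *In the setting of Theorem 2, suppose that each period of length $\Pi$ contains $N_i$ disjoint frames of class $i$. Suppose that in each of them link $e$ can transmit any list of class-$i$ containers of total length at most $W_{e,i}$. If*

$$W_{e,i}\ge2C_0\ell_i\qquad\text{and}\qquad N_iW_{e,i}/\Pi\ge4C_0u_{e,i}\qquad\text{for all }e,$$

*then there is a timetable in which class $i$ satisfies $D_n\le E_n+2L_f/R_f+2\Pi+6h_f\Pi/N_i$.*

*Proof.* Put $M=\Pi/N_i$ and choose $P_f=Mp_f$ with $p_f$ a power of two. Apply Lemma 1 to class $i$ alone, with $\theta_e=1$ and $w_{f,e}=2C_0L_f/W_{e,i}$. Its hypotheses hold, because $w_{f,e}\le1$ and $\sum_fw_{f,e}/p_f\le4C_0Mu_{e,i}/W_{e,i}\le1$. The containers in a slot have total length at most $W_{e,i}$.

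Number the frames from 0, and send the containers of slot $[z,z+1)$ in frame $z+N_i$. This frame lies in $[Mz,Mz+2\Pi]$. Claim 1 of Lemma 1 and (5) complete the proof. ∎

## IV. Tightness of the Delay Bounds

The results of this section use links of rate 1 and do not depend on [13], [14]. They apply to every schedule, including one that knows all arrivals in advance.

**Theorem 3** (No pre-emption). *For all $\lambda\ge2$ and $s\ge1$,*

$$U_1(\lambda,s)\le C\,\frac{\log(2+s/\log\lambda)}{\log\lambda}.$$

*Specifically, let $N\ge2$ and $y\ge1$ be integers, and put $b=256y^2$ and $V=b^{2N}$. There is a finite set of packets, with lengths in $\{b,\dots,b^N\}$ and paths of distinct links, such that:*

- *each link has total work at most $7yV$;*
- *each packet has total transmission time between $V$ and $2V$;*
- *every schedule of depth 1 lasts at least $NyV/56$.*

*Proof.* **Step 1: the network.** Put $H=b^{6N}$. There are $H$ links of each *type* $i=1,\dots,N$, indexed modulo $H$. Class $i$ has $yH$ packets of length $b^i$.

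Packet $q$ of class $i$ visits the type-$i$ links $q+1,\dots,q+V/b^i$ in this order. These are its *own* links. After its $t$-th own link, for every $j\in\{1,\dots,N-i\}$ such that $2^j$ divides $t$, it also crosses a uniformly random link of type $i+j$. We call these crossings *probes*, and choose them independently.

Each packet spends time $V$ on own links and less than $V$ on probes. Each link has own work $yV$. We need three further properties, each of which fails with probability less than $1/4$.

*(i) Every link has probe work at most $6yV$.* This work is a sum of independent terms of size at most $b^N$, with mean at most $yV$. By the Chernoff bound, it exceeds $6yV$ with probability at most $2^{-6yb^N}$. There are only $Nb^{6N}$ links.

*(ii) At least half of the packets repeat no link.* A given packet repeats a link with probability at most $V^2/H=b^{-2N}$, so Markov's inequality applies.

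*(iii) No pair of classes has an evasion.* Fix classes $i$ and $i+j$, and put $\delta=2^{-j}$ and $M=\delta yV/b^{i+j}$. This is an integer, and a class-$i$ packet has $Mb^j/y$ probes of type $i+j$. An *evasion* consists of:

- sets $Y_1,\dots,Y_M$ of type-$(i+j)$ links, each of size at least $\delta H$;
- for each class-$i$ packet, $M$ disjoint and possibly empty runs of consecutive type-$(i+j)$ probes, in increasing order.

The runs must contain at least $MH((b/4)^j-y)$ probes in total, and every probe in an $m$-th run must miss $Y_m$.

There are at most $2^{HM}$ choices of the sets. The runs of one packet are specified by $2M$ nondecreasing endpoints, so they can be chosen in at most

$$\binom{Mb^j/y+2M}{2M}\le(2b^j)^{2M}$$

ways. For a fixed choice, all the probes miss their sets with probability at most $\exp(-\delta MH((b/4)^j-y))$. An evasion therefore exists with probability at most

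$$\exp\Big(-MH\big[(32y^2)^j-y/2-\ln2-2y\ln(2b^j)\big]\Big)\le e^{-H}.$$

Here we used $(32y^2)^j\ge32jy^2$, while the three subtracted terms total at most $14jy^2$. There are fewer than $N^2$ pairs of classes.

Fix an outcome with all three properties, and discard the packets that repeat a link.

**Step 2: different classes rarely progress together.** Consider a schedule of depth 1 within $[0,T]$. Cut time into *$i$-cells* of length $b^i/2$. These partitions are nested. Every own transmission of class $i$ is open throughout some $i$-cell; call the first such cell its *core*.

Let $a_i(t)\le1$ be the number of class-$i$ cores that contain $t$, divided by $H$. This function is constant on $i$-cells, and

$$\int a_i\le yV/2,\qquad\sum_i\int a_i\ge NyV/4.\tag{6}$$

Fix $i$ and $j$, with $\delta$ and $M$ as above. Call an $(i+j)$-cell *crowded* if $a_{i+j}\ge\delta$ on it and the mean of $a_i$ over it is at least $\delta$. Throughout a crowded cell, a set $Y$ of at least $\delta H$ links of type $i+j$ is occupied by class $i+j$. The cell also contains at least $\delta Hb^j$ cores of class $i$.

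Suppose a class-$i$ packet has $r$ cores in this cell. Between the first and the last, it makes a run of at least $\lfloor(r-1)\delta\rfloor\ge r\delta-1$ probes of type $i+j$. Since the depth is 1, they all miss $Y$. Summing over the packets gives at least $H((b/4)^j-y)$ such probes.

Thus $M$ crowded cells would give an evasion, and the crowded cells have total length less than $Mb^{i+j}/2=\delta yV/2$. On any other cell, the integral of $a_ia_{i+j}$ is at most $\delta$ times that of $a_i+a_{i+j}$. By (6),

$$\int a_ia_{i+j}\le\tfrac32\,2^{-j}yV.$$

Summing over all pairs, and using $a_i^2\le a_i$, gives $\int(\sum_ia_i)^2\le\tfrac72NyV$. The Cauchy–Schwarz inequality and (6) now yield

$$T\ge\frac{(NyV/4)^2}{\tfrac72NyV}=\frac{NyV}{56}.$$

**Step 3: utilization.** Let $0<u<U_1(\lambda,s)$. Take $y=\lceil su\rceil$ and $N=1+\lfloor\log_b\lambda\rfloor$. We claim that $uN\le952$. This is clear if $N=1$.

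Otherwise, make each packet of Step 1 a flow with $R_f=uL_f/(7yV)$ that sends just this packet, at time 0. The spread is at most $\lambda$ and the utilization is at most $u$. By (4), some schedule ends by time $14yV/u+3sV\le17yV/u$. Step 2 proves the claim.

Put $v=u\log\lambda$ and $w=s/\log\lambda$. The claim gives

$$v\le952\log b=O(\log(2+vw))=O(\log(2+v)+\log(2+w)).$$

Hence $v=O(\log(2+w))$. ∎

With more than one open packet per link, a single long packet no longer blocks the link. The next proof finds many packets that are open on one link at the same time.

**Theorem 4** (Bounded depth). *Let $1\le k<N$ be integers, let $s\ge1$, and let $\lambda\ge(17sN^k)^N$. Then*

$$U_k(\lambda,s)\le\frac{12k(k+1)\ln(e^2N/k)}{N}.$$

*The bound holds already for feed-forward networks.*

*Proof.* **Step 1: the network.** Let $0<u<U_k(\lambda,s)$. Put $R=u/(k+1)$, $b=\lceil16sN^k\rceil$, and $p_i=b^{N-i}$ for $0\le i\le N$.

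Arrange $H$ *sites* in a line, where $H\ge4+2/R+p_1$. Each site has one link for every set $S\subseteq\{1,\dots,N\}$ of size $k+1$, in a fixed order. Flow $i\in\{1,\dots,N\}$ has packets of length $p_i$ and reserved rate $R$. At each site it crosses the links with $i\in S$, of which there are at most $N^k$. The utilization is $u$ and the spread is at most $\lambda$.

Flow $i$ sends a packet at every multiple of $p_i/R$ in $[0,T)$. Consider a schedule of depth $k$ and stretch $s$. By (4) and the choice of $H$, these packets have delay at most $\Delta_i=2sHN^kp_i$. We take $T\ge\Delta_1$ to be a multiple of $p_0$, so that all transmissions lie in $[0,2T]$.

**Step 2: choice of a site.** Cut time into nested *$i$-cells* of length $p_i/2$. A *round* is the passage of one packet through one site. A round of flow $i$ is *good* if it lies within one $(i-1)$-cell.

The journey of a flow-$i$ packet meets at most $2\Delta_i/p_{i-1}+1\le H/4+1\le H/2$ boundaries of such cells. Each boundary spoils at most one of its rounds, so at least half of them are good. Let $G_i$ be the number of good rounds of flow $i$ at a given site. By averaging, some site satisfies

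$$\sum_ip_iG_i\ge NRT/2.\tag{7}$$

Fix this site.

**Step 3: a random instant.** Choose $t$ uniformly in $[0,2T)$, and let $\mathcal F_i$ be generated by the $i$-cell that contains $t$. Let $J$ be the $(i-1)$-cell containing $t$, and let $r$ be the number of good rounds of flow $i$ in $J$. Put $a_i=rp_i/(3|J|)$. This variable is $\mathcal F_{i-1}$-measurable. It is at most $1/3$, because these rounds all use a common link. By (7),

$$\mathbb E\sum_ia_i\ge NR/12.\tag{8}$$

For $i\in S$, let $X_{i,S}=1$ if, at every instant of the $i$-cell containing $t$, some packet of flow $i$ is open on link $S$. Otherwise let $X_{i,S}=0$.

Each of the $r$ good rounds crosses link $S$ within $J$. The times at which their packets are open on $S$ form a set of measure at least $rp_i$. Every component of this set is at least two $i$-cells long, so whole $i$-cells cover at least a third of it. Hence

$$\Pr(X_{i,S}=1\mid\mathcal F_{i-1})\ge a_i.\tag{9}$$

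Since the depth is $k$, no set $S$ has $X_{i,S}=1$ for all $i\in S$. Lemma 3 and (8) give $NR/12\le k\ln(e^2N/k)$, which is the claim. ∎

**Lemma 3.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration, let $1\le k<N$, and let $a_i\in[0,1]$ be $\mathcal F_{i-1}$-measurable. For every $S\subseteq\{1,\dots,N\}$ of size $k+1$ and every $i\in S$, let $X_{i,S}\in\{0,1\}$ be $\mathcal F_i$-measurable and satisfy (9). If no $S$ ever has $X_{i,S}=1$ for all $i\in S$, then*

$$\mathbb E\sum_ia_i\le k\ln(e^2N/k).$$

*Proof.* Call a set $\sigma$ *armed* if it consists of the $|\sigma|$ largest elements of some $S$ such that $X_{j,S}=1$ for all $j\in S\setminus\sigma$. The lexicographically first such $S$ is its *witness*. Every set of size $k+1$ is armed. By assumption, the empty set is not.

If $\min\sigma=i$, then $\mathcal F_{i-1}$ determines whether $\sigma$ is armed, and also its witness $S$. If moreover $X_{i,S}=1$, then $\sigma\setminus\{i\}$ is armed too.

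Fix a set $Z$ of size at most $k$, and write $Z_{>i}$ for its elements greater than $i$. For $i\notin Z$, let $B_i(Z)$ be the event that $\{i\}\cup Z_{>i}$ is armed and its witness $S$ has $X_{i,S}=0$. This event belongs to $\mathcal F_i$. By (9), its conditional probability given $\mathcal F_{i-1}$ is at most $1-a_i\le e^{-a_i}$. Successive conditioning shows that

$$M_Z=\prod_{i\notin Z}e^{a_i}\mathbf 1_{B_i(Z)}\qquad\text{satisfies}\qquad\mathbb E M_Z\le1.$$

Now fix an outcome. Start from $Z=\emptyset$ and scan $i=N,\dots,1$, adding $i$ whenever $\{i\}\cup Z$ is not armed. The set $Z$ is never armed, so its final size is at most $k$. For every $i\notin Z$, the set $\{i\}\cup Z_{>i}$ is armed and $Z_{>i}$ is not. Therefore $B_i(Z)$ occurs, and this $Z$ has $M_Z\ge\exp(\sum_ia_i-k)$.

There are at most $(eN/k)^k$ sets of size at most $k$. Consequently

$$\mathbb E\exp\Big(\sum_ia_i-k\Big)\le\sum_Z\mathbb EM_Z\le(eN/k)^k,$$

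and Jensen's inequality completes the proof. ∎

*Remark.* The upper bound in (3) follows by taking $N=\lfloor\nu/(k+2)\rfloor$ in Theorem 4, since $N\le\log\lambda\le s$ and $17\le s$. If $s\ge(\log\lambda)^k$, take $N=\lfloor\nu/3\rfloor$ to obtain $k^2$ in place of $k^3$. In either case, if $N\le k$, the asserted bound is at least 1 for a suitable $C$.

**Case Studies:** We apply the theorems to job shops and to frame pre-emption.

First, consider non-pre-emptive job shops with positive integer processing times, in which no job visits a machine twice. The proof of Theorem 1 uses only the times $\tau_{f,e}$ and the loads $\sum_f\tau_{f,e}R_f/L_f$. It therefore allows an arbitrary processing time for each job and machine.

Make each job a flow that sends one packet at time 0, with $L_f/R_f=4C_0K\,lb$, and take $b=2$. The spread is at most $lb$, so the makespan is $O(lb\log lb)$. Conversely, Theorem 3 with $y=1$ gives instances with $V\le lb\le7V$ and $\log lb\le16N+3$, whose makespan is at least $N\,lb/392$. The worst-case makespan is thus

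$$\Theta(lb\log lb).$$

The lower bound holds even when all operations of a job have the same length.

Second, consider equal line rates and stretch $s=(\log\lambda)^a$, with $a>4$ fixed and $\lambda\to\infty$. Without pre-emption, the utilization that can always be supported is $\Theta(\log\log\lambda/\log\lambda)$. The mechanism of [9] has depth 2, so by (3) it cannot raise this above $O((\log\log\lambda)^2/\log\lambda)$. Theorem 2 comes within a factor $O(\log\log\log\lambda)$ of that limit, provided the link may alternate freely between its two open packets, which [9] does not allow.

For the same stretch, (3) shows that any fixed positive utilization requires depth

$$\Omega\big((\log\lambda)^{1/3}(\log\log\lambda)^{-2/3}\big),$$

and that a small fixed utilization is reached with depth $O(\sqrt{\log\lambda/\log\log\lambda})$.

## V. Conclusion

We studied latency guarantees that charge each hop for the flow's own packet length and charge the longest packet once. For equal line rates, no pre-emption and stretch at least $C\log\lambda$, we determined the largest guaranteed utilization up to a constant factor. This also settles the order of the worst-case makespan of non-pre-emptive acyclic job shops. In the range of (3), a fixed pre-emption depth improves the utilization by a factor of at most order $\log\nu$, and depth 2 nearly attains this.

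Two gaps remain in that range. For fixed depth $k\ge2$, our bounds differ by a factor $\log\log\nu$. For constant utilization and polylogarithmic stretch, the exponent of $\log\lambda$ in the required depth is known only to lie between $1/3$ and $1/2$.
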